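\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal K}
\newcommand{\Fc}{\mathcal C}
\newcommand{\Xs}{\mathcal X_\star}
\newcommand{\Ys}{\mathcal Y_\star}
\newcommand{\Zs}{\mathcal Z_\star}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}

\title{On the Linear Convergence of Operator Splitting Methods\\
at Degenerate Solutions of Conic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

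\begin{document}
\maketitle

\begin{abstract}
Ding, Lu and Yang proved that PDHG and ADMM converge linearly on a conic program
when they start near a strictly complementary solution with quadratic facial
violation. We assume that such a solution exists, but allow any initial point and
a limit that is degenerate on both the primal and the dual side. First, we show
that convergence remains linear unless the primal stepsize, or ADMM penalty, lies
in an explicit compact window determined by the limit. The only additional
hypothesis holds automatically for polyhedral, second-order and semidefinite
cones. Second, we deduce linear convergence of the unmodified methods from every
initial point, without uniqueness of either solution. This holds for all
penalties on convex quadratically constrained and geometric programs, and for all
small penalties on a class of semidefinite programs. Third, we show that the
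window cannot be removed: on one semidefinite program, ADMM has a sublinear run
with penalty $1$, while all its runs are linear for small and for large penalties.
Finally, we prove that strict complementarity implies quadratic facial violation
for every hyperbolicity cone.
\end{abstract}

\section{Introduction}

Let $\mathbf E,\mathbf F$ be Euclidean spaces, $A:\mathbf E\to\mathbf F$ a linear
map, and $\K\subset\mathbf E$ a closed convex cone with dual cone $\K^*$. We study
the conic program
\begin{equation}\label{eq:p}\tag{P}
\min\ \ip cx\quad\text{s.t.}\quad Ax=b,\ x\in\K,
\end{equation}
together with its dual
\begin{equation}\label{eq:d}\tag{D}
\max\ -\ip by\quad\text{s.t.}\quad s=c+A^\top y\in\K^*.
\end{equation}
Large instances are commonly solved by the primal-dual hybrid gradient method
(PDHG) \cite{CP} or the alternating direction method of multipliers (ADMM)
\cite{GM}. Their general guarantees are sublinear, although linear convergence is
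often observed.

For semidefinite programs (SDPs), linear convergence to a strictly complementary
limit was proved for ADMM by Kang, Jiang and Yang \cite{KJY} and for PDHG by Jiang
\cite{J}. Ding, Lu and Yang \cite{DLY} treat general cones. Their main theorem
assumes a strictly complementary solution whose two faces have quadratic facial
violation (QFV), and gives a linear rate for initial points near that solution.
The proof goes through metric subregularity of the KKT mapping.

From a general initial point, the limit need not be strictly complementary, and
metric subregularity can fail there. Kang and Yang \cite{KY} model the slow
dynamics of ADMM near such points. Kang \cite{K} characterizes when an SDP has an
error bound around its whole solution set, and verifies this for exact Boolean
moment relaxations. Ding and Yang \cite{DY} obtain global linear convergence for
SDP by changing the algorithm, using a log-determinant Bregman kernel. For the
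original PDHG on SDP, a rate that is uniform near a solution is equivalent to
metric subregularity there \cite[Theorem 4.1]{J}, a property that does not involve
the stepsizes. This leaves the following question about individual runs.

\begin{center}
\emph{When do the unmodified methods converge linearly to a limit at which strict
complementarity\\ and metric subregularity fail? Can the choice of a fixed stepsize
decide the answer?}
\end{center}

\paragraph{Our contribution} We show that it can.
\begin{itemize}
\item \textbf{Linear convergence outside a window of stepsizes.}
To each solution we attach two growth defects $\delta_P,\delta_D$ and two bending
constants $\Gamma_P,\Gamma_D$. None depends on the primal stepsize $\tau$, which
for ADMM is the penalty. The bending constants are finite at every solution for
polyhedral, second-order and semidefinite cones.
\begin{thm*}[Informal]
Suppose some solution is strictly complementary and has QFV. Start PDHG or ADMM
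anywhere, and suppose the limit has finite bending constants. Then convergence is
linear unless
\[
(\Gamma_P^3\delta_P\delta_D^2)^{-1/2}\le\tau\le(\Gamma_D^3\delta_P^2\delta_D)^{1/2}.
\]
\end{thm*}
At the solutions considered in \cite{DLY}, all four constants vanish and the
window is empty. Section~\ref{sec:example} gives an SDP on which the window is
nonempty and the existence of sublinear runs depends on $\tau$.

\item \textbf{Linear convergence from every initial point.}
The window is empty at every solution of a convex quadratically constrained or
geometric program whose conic form has a strictly complementary solution
(Corollary~\ref{cor:smooth}). For an SDP with bounded solution sets and a strictly
complementary solution, linear convergence can fail only if the primal limit has a
positive eigenvalue of size $O(\tau^{2/3})$ and the dual slack has one of size
$O(\tau^{-2/3})$ (Corollary~\ref{cor:sdp}). Neither result assumes a unique primal
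or dual solution.

\item \textbf{Beyond symmetric cones: hyperbolic programs.}
For all hyperbolicity cones and their duals, the QFV hypothesis can be deleted
from the main theorem of \cite{DLY} and from ours (Theorem~\ref{thm:hyp}).
\end{itemize}
Two limitations should be kept in mind. Our rates at degenerate limits depend on
the run, which is unavoidable by the result of \cite{J} quoted above. Also, the
window depends on the limit, and we obtain one threshold valid for all limits only
under further structure, as in the corollaries.

\paragraph{Paper organization}
Section~\ref{sec:pre} collects definitions and basic facts about the iteration.
Section~\ref{sec:const} introduces and bounds the four constants.
Section~\ref{sec:main} contains the main theorem, its corollaries and the example.
Section~\ref{sec:hyp} treats hyperbolicity cones, and Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:pre}

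\paragraph{Notation}
We write $z=(x,y)$ and let $\Zs=\Xs\times\Ys$ be the set of KKT points of
\eqref{eq:p} and \eqref{eq:d}, assumed nonempty. The slacks of dual solutions
$\bar y,y^\circ,y_\star$ are $\bar s,s^\circ,s_\star$. A pair $(x,s)$ is
\emph{complementary} if $x\in\K$, $s\in\K^*$ and $\ip xs=0$. Tangent and normal
cones of a convex set $C$ are $T_C$ and $N_C$. For $M\succeq0$ we put
$\|v\|_M^2=\ip{Mv}v$, and $\dist_M$ is the associated distance.

\paragraph{Strict complementarity and quadratic facial violation}
For $s\in\K^*$ and $x\in\K$, let $\Fc_s=\K\cap s^\perp$ and
$\Fc_x^*=\K^*\cap x^\perp$. We use the definitions of \cite{DLY}.

\begin{mydef}
A complementary pair $(x,s)$ is \emph{strictly complementary} if $x\in\ri\Fc_s$ and
$s\in\ri\Fc^*_x$. The face $\Fc_s$ has \emph{QFV} (relative to $s$) if for each
bounded set $B$ there is $\kappa$ with
$\dist^2(x',\Fc_s)\le\kappa\ip s{x'}$ for all $x'\in\K\cap B$. QFV of $\Fc_x^*$ is
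defined in the same way in $\K^*$.
\end{mydef}

\begin{ass}\label{ass}
There is $(x^\circ,y^\circ)\in\Zs$ such that $(x^\circ,s^\circ)$ is strictly
complementary and both $\Fc_{s^\circ}$ and $\Fc^*_{x^\circ}$ have QFV.
\end{ass}

QFV holds for polyhedral cones by Hoffman's lemma. By
\cite[Proposition 2]{DLY}, it holds for all faces of second-order and semidefinite
cones, for the trivial faces of proper cones, for strictly complementary faces of
the exponential cone and its dual, and for the boundary rays of the power cone and
its dual other than the two coordinate rays. It is preserved by Cartesian
products.

\paragraph{PDHG and ADMM}
Fix $M\succ0$ with $M\succeq AA^\top$. For $\tau>0$ consider
\begin{equation}\label{eq:osm}\tag{OSM}
x^{k+1}=\proj_\K\big(x^k-\tau(c+A^\top y^k)\big),\qquad
y^{k+1}=y^k+(\tau M)^{-1}\big(A(2x^{k+1}-x^k)-b\big).
\end{equation}
The choice $M=\eta^{-2}I$ with $\eta\|A\|\le1$ is PDHG with stepsizes $\tau$ and
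$\eta^2/\tau$. For surjective $A$, the choice $M=AA^\top$ is ADMM on \eqref{eq:d}
with penalty $\tau$. Define
\[
s^{k+1}=c+A^\top y^k+\frac{x^{k+1}-x^k}{\tau},\qquad
P=\begin{bmatrix}\tau^{-1}I&-A^\top\\-A&\tau M\end{bmatrix}\succeq0,\qquad
r^{k+1}=P(z^k-z^{k+1}).
\]
The next lemma is the standard proximal point analysis \cite{HY}, with the
complementarity terms retained.

\begin{lem}\label{lem:basic}
For $k\ge1$, the pair $(x^k,s^k)$ is complementary and
\begin{equation}\label{eq:res}
r^k=(c+A^\top y^k-s^k,\ b-Ax^k).
\end{equation}
For every $z_\star\in\Zs$ and $k\geq 0$,
\begin{equation}\label{eq:energy}
\|z^k-z_\star\|_P^2-\|z^{k+1}-z_\star\|_P^2
=\|z^k-z^{k+1}\|_P^2+2\ip{s_\star}{x^{k+1}}+2\ip{x_\star}{s^{k+1}}.
\end{equation}
Moreover $z^k\to\bar z$ for some $\bar z\in\Zs$, $s^k\to\bar s$, and
$\|z^{k+1}-\bar z\|\le L\|z^k-\bar z\|_P$ for a constant $L$.
\end{lem}

\begin{proof}
Moreau's decomposition of $x^k-\tau(c+A^\top y^k)$ is $x^{k+1}-\tau s^{k+1}$, which
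gives complementarity. Substitution gives \eqref{eq:res}. Hence
\[
\ip{r^k}{z^k-z_\star}=-\ip{s^k-s_\star}{x^k-x_\star}
=\ip{s_\star}{x^k}+\ip{x_\star}{s^k},
\]
and \eqref{eq:energy} follows by expanding the squares.

If $Pz^k=(p,q)$, then $x^{k+1}=\proj_\K(\tau(p-c))$ and
$y^{k+1}=(\tau M)^{-1}(q+2Ax^{k+1}-b)$. Thus $z^{k+1}$ is a Lipschitz function of
$Pz^k$. Solutions are fixed points, so
$\|z^{k+1}-z_\star\|\le L\|z^k-z_\star\|_P$ for all $z_\star\in\Zs$. By
\eqref{eq:energy}, the iterates are bounded and $r^k\to0$, so a cluster point
$\bar z$ lies in $\Zs$. The nonincreasing sequence $\|z^k-\bar z\|_P$ then tends to
zero, which proves the remaining claims.
\end{proof}

\section{Growth defects and bending constants}\label{sec:const}

This section defines the constants in the main theorem. The growth defects will
bound the accumulated error of a slow run from above, and the bending constants
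will bound it from below.

\subsection{Growth defects}

The augmented Lagrangians need not grow quadratically when their multipliers are
taken from a degenerate solution. The defects measure how far the multipliers must
be moved to restore growth.

\begin{mydef}[Growth defects]
Let $\bar z\in\Zs$. Consider, for $y_\star\in\Ys$, $x_\star\in\Xs$ and
$\kappa,C\ge0$, the conditions
\begin{align}
\dist^2(x,\Xs)&\le\kappa\ip{s_\star}x+C\|Ax-b\|^2
&&\text{for $x\in\K$ near $\bar x$},\label{eq:gp}\\
\dist_M^2(y,\Ys)&\le\kappa\ip{x_\star}s+C\|c+A^\top y-s\|^2
&&\text{for $(y,s)\in\mathbf F\times\K^*$ near $(\bar y,\bar s)$}.\label{eq:gd}
\end{align}
Let $\delta_P(\bar z)$ be the infimum of $\kappa\|\bar y-y_\star\|_M$ over all
$(y_\star,\kappa,C)$ satisfying \eqref{eq:gp}. Let $\delta_D(\bar z)$ be the infimum
of $\kappa\|\bar x-x_\star\|$ over all $(x_\star,\kappa,C)$ satisfying
\eqref{eq:gd}.
\end{mydef}

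\begin{prop}\label{prop:growth}
Under Assumption~\ref{ass}, $\delta_P$ and $\delta_D$ are bounded on bounded
subsets of $\Zs$. If $\bar x\in\ri\Xs$, then $\delta_D(\bar z)=0$. If
$\bar y\in\ri\Ys$, then $\delta_P(\bar z)=0$.
\end{prop}

\begin{proof}
The first part follows the argument of \cite[Proposition 1]{DLY}. If an affine set
$V$ meets the relative interior of a closed convex set $D$, then on each bounded
set $\dist(\cdot,V\cap D)$ is at most a constant times
$\dist(\cdot,V)+\dist(\cdot,D)$ \cite{BBL}. Apply this to
$\Xs=\{x:Ax=b\}\cap\Fc_{s^\circ}$ and to
$\{(y,s):s=c+A^\top y\}\cap(\mathbf F\times\Fc^*_{x^\circ})$, and use QFV. This gives
\eqref{eq:gp} and \eqref{eq:gd} with $z_\star=z^\circ$ and constants that are
uniform on bounded sets.

If $\bar x\in\ri\Xs$, then $\bar x=\theta x^\circ+(1-\theta)x'$ with $x'\in\Xs$ and
$\theta\in(0,1)$. So $\ip{x^\circ}s\le\theta^{-1}\ip{\bar x}s$ on $\K^*$, and
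\eqref{eq:gd} holds with $x_\star=\bar x$. The other case is the same.
\end{proof}

\subsection{Presence of finite bending in conic programming}

\begin{mydef}[Flat directions and bending]
Let $(\bar x,\bar s)$ be complementary. A vector $u$ is \emph{flat} for $\K$ at
$(\bar x,\bar s)$ if there are $t_j\downarrow0$ and $x_j\in\K$ with
\[
(x_j-\bar x)/t_j\to u,\qquad \ip{\bar s}{x_j}/t_j^2\to0.
\]
The \emph{bending constant} $\Gamma_\K(\bar x,\bar s)\in[0,\infty]$ is the infimum of
the $\Gamma\ge0$ with the following property: for each flat $u$ there is $C\geq 0$
such that all complementary $(x,s)$ near $(\bar x,\bar s)$ satisfy
\begin{equation}\label{eq:bend}
-\ip su\le\Gamma\|u\|\,\|x-\bar x\|\,\|s-\bar s\|+C\ip{\bar x}s.
\end{equation}
For $\bar z\in\Zs$ we put $\Gamma_P=\Gamma_\K(\bar x,\bar s)$ and
$\Gamma_D=\Gamma_{\K^*}(\bar s,\bar x)$.
\end{mydef}

A flat $u$ satisfies $u\in T_\K(\bar x)$ and $\ip{\bar s}u=0$.

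Call $\bar x$ a \emph{smooth point} if $\K=\{g\ge0\}$ near $\bar x$ for a $C^2$
function $g$ with $g(\bar x)=0$ and $\nabla g(\bar x)\ne0$. Call it \emph{curved} if
also $\bar x\neq0$ and $\nabla^2g(\bar x)[u,u]<0$ for all
$u\perp\nabla g(\bar x)$ outside $\R\bar x$. The following boundary points are
curved:
\begin{itemize}
\item the nonzero ones of the second-order cone, with $g(t,\xi)=t-\|\xi\|$;
\item those of the exponential cone with $x_2>0$, with $g=x_3-x_2e^{x_1/x_2}$;
\item those of the power cone with $x_1,x_2>0$, with $g=x_1^px_2^{1-p}-|x_3|$.
\end{itemize}
Each of these cones is linearly isomorphic to its dual, and a nonzero inner normal
at a listed point corresponds again to a listed point. It is therefore a curved
point of the dual cone.

\begin{prop}[Bending of standard cones]\label{prop:bend}
Let $(\bar x,\bar s)$ be complementary and $\Gamma=\Gamma_\K(\bar x,\bar s)$.
\begin{enumerate}
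\item If $\K$ is polyhedral, or $\bar x=0$, or $\bar x\in\operatorname{int}\K$, then
$\Gamma=0$.
\item If $\bar x\in\ri\Fc_{\bar s}$ and $\Fc_{\bar s}$ has QFV, or if $\bar x$ is
curved and $\bar s\ne0$, then $\Gamma=0$.
\item If $\bar x$ is smooth and $\bar s=0$, then $\Gamma<\infty$.
\item If $\K$ is a second-order cone and $\bar x\ne0$, then $\Gamma\le1/\|\bar x\|$.
\item If $\K$ is a semidefinite cone and $\bar x\neq0$ has smallest positive
eigenvalue $\lambda$, then $\Gamma\le2/\lambda$.
\end{enumerate}
For a Cartesian product, $\Gamma$ is at most the largest bending constant of the
factors.
\end{prop}

\begin{proof}
Let $u$ be flat. If $u\in\K-\theta\bar x$ with $\theta\ge0$, then
$-\ip su\le\theta\ip{\bar x}s$ on $\K^*$. So in cases 1 and 2 it suffices to show
$u\in\K-\R_+\bar x$.

\paragraph{Case 1.} Here $T_\K(\bar x)=\K-\R_+\bar x$.

\paragraph{Case 2.} QFV gives $\dist(x_j,\Fc_{\bar s})=o(t_j)$, so
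$u\in\spn\Fc_{\bar s}=\Fc_{\bar s}-\R_+\bar x$. At a curved point, $\bar s$ is a
positive multiple of $\nabla g(\bar x)$. Expanding $g(x_j)\ge0$ to second order
gives $\nabla^2g(\bar x)[u,u]\ge0$, so $u\in\R\bar x$.

\paragraph{Case 3.} Let $n=\nabla g/\|\nabla g\|$, with Lipschitz constant $\ell$
near $\bar x$. Nearby complementary pairs satisfy $s=\|s\|n(x)$, and
$\ip{n(\bar x)}u\ge0$. Thus $-\ip su\le\ell\|u\|\|x-\bar x\|\|s\|$.

\paragraph{Case 4.} By cases 1 and 2 we may assume that $\bar x$ is on the boundary
and $\bar s=0$. On the boundary, $n(x)$ is a fixed reflection of $x/\|x\|$. So the
argument of case 3 works with any $\ell>1/\|\bar x\|$.

\paragraph{Case 5.} We use capital letters for the matrices. The inequality
$\|X_j\bar S\|_F^2\le\|X_j\|_{\rm op}\|\bar S\|_{\rm op}\ip{X_j}{\bar S}$, used for
the same purpose in \cite{K}, gives $U\bar S=0$. Let $\Pi$ be the orthogonal
projector onto the range of $\bar X$ and $G=(I-\frac12\Pi)U\bar X^\dagger$. Then
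\[
U=G\bar X+\bar XG^\top+(I-\Pi)U(I-\Pi),\qquad \bar SG=0,\qquad
\|G\|_{\rm op}\le\|U\|_F/\lambda.
\]
The matrix $(I-\Pi)U(I-\Pi)$ is positive semidefinite because $U$ is tangent. For
complementary $(X,S)$ we have $XS=0$, and hence $\tr(SGX)=0$. Therefore
\[
-\ip SU\le-2\tr(SG\bar X)=2\tr\big((S-\bar S)G(X-\bar X)\big)
\le\tfrac2\lambda\|U\|_F\|X-\bar X\|_F\|S-\bar S\|_F.
\]

\paragraph{Products.} The blocks of a flat direction are flat, and the blocks of a
complementary pair are complementary. Sum \eqref{eq:bend} over the blocks and apply
the Cauchy--Schwarz inequality.
\end{proof}

\section{Linear convergence outside a window of stepsizes}\label{sec:main}

We say that a run \emph{converges linearly} if $\|z^k-\bar z\|\le Cq^k$ for some
$C$ and $q\in(0,1)$. The following is our main result.

\begin{thm}[Linear convergence at degenerate limits]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Run \eqref{eq:osm} with any $\tau>0$ from any
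$z^0$. Evaluate $\delta_P,\delta_D,\Gamma_P,\Gamma_D$ at the limit $\bar z$, and
suppose $\Gamma_P,\Gamma_D<\infty$. If
\begin{equation}\label{eq:window}
\tau^2\,\Gamma_P^3\,\delta_P\,\delta_D^2<1
\qquad\text{or}\qquad
\Gamma_D^3\,\delta_P^2\,\delta_D<\tau^2,
\end{equation}
then there is $q\in(0,1)$ with $\|z^{k+1}-\bar z\|_P\le q\|z^k-\bar z\|_P$ for all
large $k$. In particular, the run converges linearly.
\end{thm}

\begin{rem}\label{rem:empty}
Condition \eqref{eq:window} holds for every $\tau$ if one of the four constants is
zero. All four are zero when $\bar z$ is itself strictly complementary with QFV,
which is the setting of \cite{DLY}. By Proposition~\ref{prop:growth}, the stepsize
is restricted only if $\bar x$ and $\bar y$ both lie on the relative boundaries of
their solution sets. Even then, the excluded values form a compact subinterval of
$(0,\infty)$, possibly empty.
\end{rem}

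The two corollaries have hypotheses on the problem alone.

\begin{cor}[All stepsizes and all initial points]\label{cor:smooth}
Let $\K$ be a product of polyhedral, second-order, exponential and power cones, and
suppose a strictly complementary solution exists. Suppose each nonpolyhedral block
of each primal solution is an interior point or one of the curved points listed
above. Then every run of \eqref{eq:osm} converges linearly, for every $\tau>0$.
\end{cor}

The block condition is automatic for the usual conic forms of convex quadratically
constrained quadratic programs and of geometric programs. Indeed, $\|\xi\|^2\le t$
is modeled by the second-order block $(t+1,t-1,2\xi)$, which is never zero, and
$e^\xi\le t$ by the exponential block $(\xi,1,t)$.

For a product of polyhedral, second-order and semidefinite cones, let $\lambda(x)$
be the minimum of the positive eigenvalues of the semidefinite blocks of $x$ and
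the norms of its nonzero second-order blocks, with $\min\emptyset=\infty$.

\begin{cor}[Semidefinite and second-order cone programs]\label{cor:sdp}
Let $\K$ be such a product. Suppose $\Zs$ is bounded and contains a strictly
complementary solution. There is $C>0$, depending only on the data and $M$, such
that a run of \eqref{eq:osm} converges linearly unless its limit satisfies both
\[
\lambda(\bar x)\le C\tau^{2/3}\qquad\text{and}\qquad\lambda(\bar s)\le C\tau^{-2/3}.
\]
If $\lambda$ is bounded away from zero on the relative boundary of $\Xs$, then
there is $\tau_0>0$ such that every run with $\tau<\tau_0$ converges linearly. If
$\lambda(c+A^\top y)$ is bounded away from zero on the relative boundary of $\Ys$,
the same holds for all sufficiently large $\tau$.
\end{cor}

The condition on $\Xs$ holds, for example, if $\dim\Xs\le1$. For an SDP it also
holds, by compactness, if the rank is constant on the relative boundary of $\Xs$.
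It places no restriction on the ranks or the dimension of the dual solution set.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof studies the directions of the error at iterations that make almost no
progress. We first locate these directions, and then show that all other
iterations are negligible in tail sums. Finally, we bound the primal and dual tail
sums separately. The stepsize enters the two bounds in opposite ways, and they are
incompatible under \eqref{eq:window}. An opposite scaling of the primal and dual
drifts with the penalty also appears in the limit model of \cite{KY}.

Put $d_k=\|z^k-\bar z\|_P$, which decreases to zero. If some $d_k$ is zero, the run
terminates by Lemma~\ref{lem:basic}. So assume $d_k>0$ for all $k$. Summing
\eqref{eq:energy} gives, for every $z_\star\in\Zs$,
\begin{align}
&\sum_{k>n}\big(\|r^k\|^2+\ip{\bar s}{x^k}+\ip{\bar x}{s^k}\big)=O(d_n^2),
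\label{eq:small}\\
0\le&\sum_{k>n}\big(\ip{s_\star}{x^k}+\ip{x_\star}{s^k}\big)
\le\tfrac12d_n^2+\ip{P(z^n-\bar z)}{\bar z-z_\star}.\label{eq:tail}
\end{align}
Since $\|\bar z-z_\star\|_P\le\|z^k-z_\star\|_P$, we also have
$d_k\le2\dist_P(z^k,\Zs)$. Bound this distance by \eqref{eq:gp} and \eqref{eq:gd}
with $z_\star=z^\circ$, and sum using \eqref{eq:res}, \eqref{eq:small} and
\eqref{eq:tail}. The result is
\begin{equation}\label{eq:sum}
\sum_{k\ge n}d_k^2=O(d_n).
\end{equation}

The vectors $\zeta^n=(z^{n+1}-\bar z)/d_n$ have norm at most $L$. Borrowing a term
from \cite{KY,K}, call $\zeta=(u,v)$ a \emph{stall direction} if
$\zeta^n\to\zeta$ and $d_{n+1}/d_n\to1$ along some subsequence. If there is no stall
direction, then $\limsup d_{n+1}/d_n<1$, which is the conclusion of the theorem.

The last assertion of the next lemma is a known feature of Fej\'er monotone
sequences \cite{BKW}.

\begin{lem}[Stall directions]\label{lem:stall}
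Let $\zeta=(u,v)$ be a stall direction. Then $\|\zeta\|_P=1$, $Au=0$, and along its
subsequence
\begin{equation}\label{eq:plim}
P(z^n-\bar z)/d_n\to(\tau^{-1}u-A^\top v,\ \tau Mv).
\end{equation}
The vector $u$ is flat for $\K$ at $(\bar x,\bar s)$, and $A^\top v$ is flat for
$\K^*$ at $(\bar s,\bar x)$. Moreover $u\in N_{\Xs}(\bar x)$ and
$Mv\in N_{\Ys}(\bar y)$.
\end{lem}

\begin{proof}
We have $\|\zeta^n\|_P=d_{n+1}/d_n\to1$. Along the subsequence, \eqref{eq:energy}
with $z_\star=\bar z$ gives
\[
r^{n+1}=o(d_n),\qquad\ip{\bar s}{x^{n+1}}=o(d_n^2),\qquad
\ip{\bar x}{s^{n+1}}=o(d_n^2).
\]
By \eqref{eq:res}, $Au=0$ and $(s^{n+1}-\bar s)/d_n\to A^\top v$. This proves both
flatness claims, and $P(z^n-\bar z)/d_n=P\zeta^n+r^{n+1}/d_n$ gives
\eqref{eq:plim}. Divide \eqref{eq:tail} by $d_n$ and use $A(\bar x-x_\star)=0$ to get
\[
\tau^{-1}\ip u{\bar x-x_\star}+\tau\ip{Mv}{\bar y-y_\star}\ge0
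\qquad\text{for all }z_\star\in\Zs.
\]
Taking $y_\star=\bar y$, and then $x_\star=\bar x$, finishes the proof.
\end{proof}

\begin{lem}[Stall directions control tail sums]\label{lem:avg}
Let $\phi:\mathbf E\times\mathbf F\to\R$ be continuous and positively homogeneous
of degree two. If $\phi\le0$ at every stall direction, then
\[
\limsup_{n\to\infty}\frac1{d_n}\sum_{k>n}\phi(z^k-\bar z)\le0.
\]
\end{lem}

\begin{proof}
Fix $\epsilon>0$. There is $C$ such that
$\phi(\zeta^k)\le\epsilon+C(1-d_{k+1}^2/d_k^2)$ for all large $k$. Otherwise, as
$\phi(\zeta^k)$ is bounded, some subsequence would have $d_{k+1}/d_k\to1$ and
$\phi(\zeta^k)>\epsilon$, and would produce a stall direction with
$\phi\ge\epsilon$. Multiply by $d_k^2$ and sum over $k\ge n$:
\[
\sum_{k>n}\phi(z^k-\bar z)\le\epsilon\sum_{k\ge n}d_k^2+Cd_n^2.
\]
Now use \eqref{eq:sum} and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
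Let $(u,v)$ be any stall direction. We show that both inequalities in
\eqref{eq:window} fail. By \eqref{eq:sum} and Lemma~\ref{lem:basic}, we can refine
its subsequence so that the following limits exist and are finite:
\[
S_x=\lim\frac1{d_n}\sum_{k>n}\|x^k-\bar x\|^2,\quad
S_y=\lim\frac1{d_n}\sum_{k>n}\|y^k-\bar y\|_M^2,\quad
S_{xy}=\lim\frac1{d_n}\sum_{k>n}\|x^k-\bar x\|\,\|y^k-\bar y\|_M.
\]
All limits below are along this subsequence.

\paragraph{Upper bounds from growth.}
The function $\phi(u',v')=\|u'\|^2-\dist^2(u',T_{\Xs}(\bar x))$ vanishes at all stall
directions, by Lemma~\ref{lem:stall}. Also
$\dist(x-\bar x,T_{\Xs}(\bar x))\le\dist(x,\Xs)$. Take any $(y_\star,\kappa,C)$
satisfying \eqref{eq:gp}. Then
\[
S_x\le\limsup\frac1{d_n}\sum_{k>n}\dist^2(x^k,\Xs)
\le\kappa\limsup\frac1{d_n}\sum_{k>n}\ip{s_\star}{x^k}
\le\kappa\tau\ip{Mv}{\bar y-y_\star}.
\]
The first step is Lemma~\ref{lem:avg}. The second uses \eqref{eq:gp} and
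\eqref{eq:small}. The third uses \eqref{eq:tail} at $(\bar x,y_\star)$ and
\eqref{eq:plim}.

On the dual side, use $\phi(u',v')=\|v'\|_M^2-\dist_M^2(v',T_{\Ys}(\bar y))$,
any $(x_\star,\kappa,C)$ satisfying \eqref{eq:gd}, and \eqref{eq:tail} at
$(x_\star,\bar y)$. The same steps give
$S_y\le\kappa\tau^{-1}\ip u{\bar x-x_\star}$. Taking infima and applying the
Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:upper}
S_x\le\tau\delta_P\|v\|_M,\qquad S_y\le\tau^{-1}\delta_D\|u\|,\qquad
S_{xy}^2\le S_xS_y\le\delta_P\delta_D\|u\|\|v\|_M.
\end{equation}

\paragraph{Lower bounds from bending.}
Flatness and $Au=0$ give $\ip cu=\ip{\bar s}u=0$ and
$\ip bv=\ip{\bar x}{A^\top v}=0$. Since $P(z^n-\bar z)=\sum_{k>n}r^k$, formula
\eqref{eq:res} yields
\[
\ip{P(z^n-\bar z)}{(u,0)}=-\sum_{k>n}\ip{s^k}u,\qquad
\ip{P(z^n-\bar z)}{(0,v)}=-\sum_{k>n}\ip{x^k}{A^\top v}.
\]
After division by $d_n$, the left sides tend to $\|u\|^2/\tau$ and
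$\tau\|v\|_M^2$. On the right, apply \eqref{eq:bend} for $\K$ and $u$, and for
$\K^*$ and $A^\top v$, with constants arbitrarily close to $\Gamma_P$ and
$\Gamma_D$. The terms $C\ip{\bar x}{s^k}$ and $C\ip{\bar s}{x^k}$ sum to $O(d_n^2)$
by \eqref{eq:small}. Since $M\succeq AA^\top$, we have $\|A^\top v\|\le\|v\|_M$ and
$\|s^k-\bar s\|\le\|y^k-\bar y\|_M+\|r^k\|$. Finally,
$\sum_{k>n}\|x^k-\bar x\|\|r^k\|=O(d_n^{3/2})$ by \eqref{eq:small} and
\eqref{eq:sum}. Therefore
\begin{equation}\label{eq:lower}
\|u\|\le\tau\Gamma_PS_{xy},\qquad \tau\|v\|_M\le\Gamma_DS_{xy}.
\end{equation}

\paragraph{The ratio of the two components.}
If $u=0$ or $v=0$, then $S_{xy}=0$ by \eqref{eq:upper}. Then \eqref{eq:lower} gives
$u=v=0$, contradicting $\|(u,v)\|_P=1$. So both are nonzero, and \eqref{eq:upper}
and \eqref{eq:lower} imply
\begin{equation}\label{eq:ratio}
\|u\|\le\theta_P\|v\|_M,\quad\|v\|_M\le\theta_D\|u\|,\qquad\text{where }
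\theta_P=\tau^2\Gamma_P^2\delta_P\delta_D,\quad
\theta_D=\tau^{-2}\Gamma_D^2\delta_P\delta_D.
\end{equation}

\paragraph{Applying the ratio to the whole tail.}
The stall direction was arbitrary, so \eqref{eq:ratio} holds for all of them.
Lemma~\ref{lem:avg} therefore applies to $\|u'\|\|v'\|_M-\theta_P\|v'\|_M^2$ and to
$\|u'\|\|v'\|_M-\theta_D\|u'\|^2$. It gives $S_{xy}\le\theta_PS_y$ and
$S_{xy}\le\theta_DS_x$. Together with \eqref{eq:lower} and \eqref{eq:upper},
\[
\|u\|\le\tau\Gamma_P\theta_PS_y\le\Gamma_P\theta_P\delta_D\|u\|,\qquad
\tau\|v\|_M\le\Gamma_D\theta_DS_x\le\Gamma_D\theta_D\delta_P\,\tau\|v\|_M.
\]
Thus $\tau^2\Gamma_P^3\delta_P\delta_D^2\ge1$ and
$\Gamma_D^3\delta_P^2\delta_D\ge\tau^2$. Under \eqref{eq:window} there is
consequently no stall direction. The Euclidean estimate follows from
$\|z^{k+1}-\bar z\|\le Ld_k$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:smooth} and \ref{cor:sdp}}

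In both corollaries, Assumption~\ref{ass} follows from the facts on QFV recalled in
Section~\ref{sec:pre}.

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Cases 1--3 of Proposition~\ref{prop:bend} give $\Gamma_P<\infty$ at every solution.
In a nonpolyhedral block, either $\bar s_i=0$, or $\bar s_i$ is a curved point of
the dual cone and $\bar x_i\ne0$. Cases 1 and 2, applied to the dual cone, give
$\Gamma_D=0$. So the second inequality in \eqref{eq:window} holds for every $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdp}]
By Proposition~\ref{prop:growth}, there is $\Delta>0$ with
$\delta_P,\delta_D\le\Delta$ on $\Zs$. By Proposition~\ref{prop:bend},
$\Gamma_P\le2/\lambda(\bar x)$ and $\Gamma_D\le2/\lambda(\bar s)$. Failure of
\eqref{eq:window} therefore gives the two inequalities with $C=2\Delta$. By
Remark~\ref{rem:empty}, it also forces $\bar x$ and $\bar y$ onto the relative
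boundaries. This proves the remaining claims.
\end{proof}

\subsection{Necessity of a stepsize condition in Theorem~\ref{thm:main}}
\label{sec:example}

\begin{prop}\label{prop:example}
There are an SDP with a strictly complementary solution and numbers
$0<\tau_-\le1\le\tau_+<\infty$ with the following properties. For
$\tau\notin[\tau_-,\tau_+]$, ADMM converges linearly from every initial point. For
$\tau=1$, some run satisfies $\|x^k-\bar x\|=\Theta(1/k)$.
\end{prop}

\begin{proof}
Identify $p\in\R^3$ isometrically with the symmetric matrix that has diagonal
$(p_1,p_3)$ and off-diagonal entry $p_2/\sqrt2$. Let $E=(1,0,0)$ and $\nu=(1,5,5)$.
On $\R^3$, let $\Pi$ be the orthogonal projector onto $\nu^\perp$, and define the
orthogonal maps $R=2\Pi-I$, $J=\diag(1,1,-1)$ and $Q=RJ$. Take
$\K=\mathbb S^2_+\times\mathbb S^2_+$ and
\[
A(X_1,X_2)=\tfrac12\big(X_1-X_2-Q(X_1+X_2)\big),\quad
\bar x=(E,0),\quad b=A\bar x,\quad c=\bar s=(0,E),\quad\bar y=0.
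\]
Then $AA^\top=I$ and $\ker A=\{((I+Q)w,(I-Q)w):w\in\R^3\}$. Swapping the two blocks
of $\ker A$ gives the range of $A^\top$. Hence
$(I-2A^\top A)(w,w)=(Qw,-Qw)$.

\paragraph{Solutions and the window.}
For $\beta\ge0$ put $x(\beta)=(\diag(1+5\beta,0),\diag(0,\beta))$, and let
$s(\beta)$ be $x(\beta)$ with its blocks swapped. These are primal and dual feasible
because $(5,0,-1)\perp\nu$. They are complementary, and strictly so for $\beta>0$.
Any primal solution is complementary to $s(1)$, so it equals
$(\diag(1+\alpha,0),\diag(0,\beta))$ with $\beta\ge0$, and feasibility forces
$\alpha=5\beta$. The dual side is symmetric.

Thus $\Xs$ and $\Ys$ are rays with endpoints $\bar x$ and $\bar y$. By
Remark~\ref{rem:empty}, only the window at $\bar z$ can be nonempty.
Theorem~\ref{thm:main} gives the first claim.

\paragraph{Reduction at $\tau=1$.}
The vector $h^k=x^k-c-A^\top y^k=x^{k+1}-s^{k+1}$ can be initialized arbitrarily,
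and \eqref{eq:osm} gives
\[
h^{k+1}=h^k+(I-A^\top A)(s^{k+1}-\bar s)-A^\top A(x^{k+1}-\bar x).
\]
Suppose $h^k=(E+p,-E-p)$, and let $n=\proj_{\mathbb S^2_+}(-E-p)$. Then
$x^{k+1}-\bar x=(p+n,n)$ and $s^{k+1}-\bar s=(n,p+n)$. So $h^{k+1}$ has the same
form, with $p$ replaced by $p^+=\frac12p+\frac12Q(p+2n)$.

For small $p$ with $p_3<0$, the matrix $E+p$ has one negative eigenvalue,
$p_3-p_2^2/2+O(\|p\|^3)$, with unit eigenvector $(-p_2/\sqrt2,1)+O(\|p\|^2)$.
Therefore $n=(0,\,p_2p_3,\,-p_3+p_2^2/2)+O(\|p\|^3)$, and
\begin{equation}\label{eq:reduced}
p^+=\Pi p+R\,(0,\ p_2p_3,\ -p_2^2/2)+O(\|p\|^3).
\end{equation}

\paragraph{An invariant region.}
Consider the points $p=a\,(5(\rho-1),1,-\rho)+\mu\nu$ with
\[
0<a\le a_0,\qquad \tfrac12\le\rho\le\tfrac34,\qquad|\mu|\le a^2.
\]
The first summand is $\Pi p$, and $p_3<0$ if $a_0$ is small. Since $\|\nu\|^2=51$,
equation \eqref{eq:reduced} becomes, uniformly on this region,
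\begin{gather*}
a^+=a-\frac{52\rho-25}{102}\,a^2+O(a^3),\qquad
\mu^+=\frac{10\rho+5}{102}\,a^2+O(a^3),\\
\rho^+=\rho+\frac{52\rho^2-75\rho+26}{102}\,a+O(a^2).
\end{gather*}
Here $52\rho-25\in[1,14]$. So for small $a_0$ we have $0<a^+<a$ and
$|\mu^+|\le(a^+)^2$. The quadratic $52\rho^2-75\rho+26$ equals $3/2$ at $\rho=1/2$
and $-1$ at $\rho=3/4$. Thus $\rho$ moves inward on fixed neighborhoods of both
endpoints, and moves by $O(a)$ elsewhere. The region is therefore invariant for
small $a_0$.

Along a run in this region, $1/a^+-1/a$ stays between two positive constants. Hence
$a_k=\Theta(1/k)$. The run converges to $\bar z$, and
$\|x^{k+1}-\bar x\|=\|(p+n,n)\|=\Theta(1/k)$.
\end{proof}

\begin{rem}
The KKT mapping of this SDP is not metrically subregular at $\bar z$. Otherwise
$d_{k+1}\le2\dist_P(z^{k+1},\Zs)=O(\|r^{k+1}\|)$, and \eqref{eq:energy} would make the
run above linear. So the first claim of Proposition~\ref{prop:example} cannot be
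derived from metric subregularity, or from any sufficient condition for linear
convergence that is independent of $\tau$.
\end{rem}

\section{Generalization: hyperbolic programming}\label{sec:hyp}

We now turn to the QFV hypothesis. A homogeneous polynomial $p$ of degree $m$ with
$p(e)=1$ is \emph{hyperbolic} in direction $e$ if $t\mapsto p(te-x)$ has only real
roots for every $x\in\mathbf E$. These roots are the \emph{eigenvalues} of $x$. The
\emph{hyperbolicity cone} consists of the points with nonnegative eigenvalues. It is
closed and convex, with $e$ in its interior. This class contains the symmetric
cones and the strictly feasible spectrahedral cones. According to the preprint
\cite{OAI}, it also contains cones that are not spectrahedral.

\begin{thm}[Strict complementarity suffices]\label{thm:hyp}
Let $\K$ be a product of polyhedral cones, hyperbolicity cones and duals of
hyperbolicity cones. Let $z^\circ$ be a strictly complementary solution.
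\begin{enumerate}
\item Assumption~\ref{ass} holds at $z^\circ$. In particular, let $A$ be surjective
and consider ADMM, or PDHG with $\tau=\eta<1/\|A\|$. Then there are $C$ and
$q\in(0,1)$ such that $\dist(z^k,\Zs)\le Cq^k$ for all $z^0$ near $z^\circ$.
\item Suppose each nonpolyhedral factor is a hyperbolicity cone in which every
primal solution has at most one zero eigenvalue. Then every run of \eqref{eq:osm}
converges linearly, for every $\tau>0$.
\end{enumerate}
\end{thm}

We use two published results. The first is the Helton--Vinnikov theorem
\cite{HV,LPR}: for any $\bar x,h\in\mathbf E$ there are real symmetric $m\times m$
matrices $X,H$ with
\begin{equation}\label{eq:hv}
p(te+\alpha\bar x+\beta h)=\det(tI+\alpha X+\beta H)
\qquad\text{for all }t,\alpha,\beta.
\end{equation}
The second is amenability \cite{LRS}: for every face $F$ of a hyperbolicity cone
$\K$ there is $\kappa$ with $\dist(x,F)\le\kappa\dist(x,\K)$ for all $x\in\spn F$.

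\begin{prop}[QFV for hyperbolicity cones]\label{prop:hyp}
Let $\K$ be a hyperbolicity cone and $\bar x\in\K$. Then $\Fc^*_{\bar x}$ has QFV. If
$\bar s\in\ri\Fc^*_{\bar x}$, then $\bar x\in\ri\Fc_{\bar s}$ and $\Fc_{\bar s}$ has QFV.
\end{prop}

\begin{proof}
For each $h$ choose matrices as in \eqref{eq:hv}. After an orthogonal change of
basis,
\[
X=\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix},\quad\Lambda\succ0,\qquad
H=\begin{bmatrix}H_1&B\\B^\top&H_0\end{bmatrix},
\]
where blocks may be empty. The matrices depend on $h$. However, the eigenvalues of
$\Lambda$ are always the positive eigenvalues of $\bar x$. The eigenvalues of $H$ are
those of $h$, so $\|H\|_{\rm op}\le C_0\|h\|$ with $C_0$ independent of $h$. Write
$N=\Fc^*_{\bar x}$ and $T=T_\K(\bar x)=N^*$.

\paragraph{The tangent cone.}
If $H_0\succeq0$ and $\|h\|\le1$, a Schur complement shows that
$X+tH+C_1t^2I\succeq0$ for $0\le t\le t_0$, with $C_1,t_0>0$ independent of $h$. Thus
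\begin{equation}\label{eq:parabola}
\bar x+th+C_1t^2e\in\K\qquad(0\le t\le t_0),
\end{equation}
and $h\in T$. Conversely, let $h\in T$ and $\epsilon>0$. Then
$h+\epsilon e\in\operatorname{int}T\subset\R_+(\K-\bar x)$. So
$X+t(H+\epsilon I)\succeq0$ for some $t>0$, which gives $H_0+\epsilon I\succeq0$.
Hence $h\in T$ if and only if $H_0\succeq0$. It follows that
$h\in N^\perp=T\cap(-T)$ if and only if $H_0=0$.

\paragraph{The dual face.}
By Moreau's decomposition, $\dist(s,N)=\max\{-\ip sh:h\in T,\ \|h\|\le1\}$. Pairing
$s\in\K^*$ with \eqref{eq:parabola} gives
\[
\dist(s,N)\le t^{-1}\ip{\bar x}s+C_1t\ip es\qquad(0<t\le t_0).
\]
If $\ip{\bar x}s=0$, then $s\in N$. Otherwise take $t$ to be a multiple of
$\ip{\bar x}s^{1/2}$, with the factor chosen so that $t\le t_0$ on the given bounded
set. This proves QFV of $N$.

\paragraph{A linear form and a quadratic form.}
Let $j$ be the number of zero eigenvalues of $\bar x$, and let $\sigma(h)$ be the
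sum of the $j$ smallest eigenvalues of $\bar x+h$. For small $h$,
\[
\sigma(h)=\frac1{2\pi i}\oint t\,
\frac{\partial_t\,p(te-\bar x-h)}{p(te-\bar x-h)}\,dt
\]
over a fixed small circle around $0$. So $\sigma$ is analytic near $0$. Second-order
perturbation theory for $X+tH$ \cite[Chapter II]{Kato} gives
\[
\sigma(th)=t\tr H_0-t^2\tr(B^\top\Lambda^{-1}B)+O(t^3).
\]
Comparing Taylor coefficients, we see that $\ell(h)=\tr H_0$ is a linear form in $h$
and $\omega(h)=\tr(B^\top\Lambda^{-1}B)$ is a positive semidefinite quadratic form,
even though $H$ need not be linear in $h$.

\paragraph{The primal face.}
Let $F$ be the face with $\bar x\in\ri F$. If the quadratic form
$\omega+\dist^2(\cdot,N^\perp)$ vanishes at $h$, then $B=0$ and $H_0=0$. In that case
$\bar x\pm th\in\K$ for small $t$, so $h\in\spn F$. Consequently
\begin{equation}\label{eq:span}
\dist^2(h,\spn F)\le C_2\big(\omega(h)+\dist^2(h,N^\perp)\big)
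\qquad\text{for all }h.
\end{equation}
Now let $h\in\K$ lie in a bounded set. Since $\bar s\in\ri N$, there is $\epsilon>0$
with $\bar s-\epsilon n\in\K^*$ for all unit $n\in\spn N$. Hence
$\epsilon\dist(h,N^\perp)\le\ip{\bar s}h$. Since $H\succeq0$, we have
$H^2\preceq\|H\|_{\rm op}H$, and so $B^\top B\preceq\|H\|_{\rm op}H_0$. As $\ell$
vanishes on $N^\perp$,
\[
\omega(h)=O(\ell(h))=O(\dist(h,N^\perp))=O(\ip{\bar s}h).
\]
By \eqref{eq:span}, $\dist^2(h,\spn F)=O(\ip{\bar s}h)$. Amenability, applied to the
projection of $h$ onto $\spn F$, gives $\dist^2(h,F)=O(\ip{\bar s}h)$. In particular
$\Fc_{\bar s}\subset F$. The reverse inclusion holds because $\Fc_{\bar s}$ is a face
containing $\bar x$. This proves both remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Strict complementarity passes to the factors. Apply Proposition~\ref{prop:hyp} to
each nonpolyhedral factor or to its dual. This gives Assumption~\ref{ass}. The
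local estimate in part 1 is the conclusion of \cite[Theorem 2]{DLY}, whose
hypotheses are Assumption~\ref{ass} and surjectivity of $A$.

For part 2, consider a nonpolyhedral block of the limit. If $\bar x_i$ is interior,
then $\bar s_i=0$ and both bending constants vanish. Otherwise $\bar x_i$ has exactly
one zero eigenvalue. Near $\bar x_i$ the cone is then $\{p\ge0\}$, and
$\ip{\nabla p(\bar x_i)}e>0$. So $\bar x_i$ is smooth and $\Fc^*_{\bar x_i}$ is a ray.

If $\bar s_i\ne0$, Proposition~\ref{prop:hyp} and case 2 of
Proposition~\ref{prop:bend} show that both constants vanish. If $\bar s_i=0$, the
primal constant is finite by case 3 and the dual constant is zero by case 1. Hence
$\Gamma_P<\infty$ and $\Gamma_D=0$, and Theorem~\ref{thm:main} applies for every
$\tau$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Given one strictly complementary solution with QFV, PDHG and ADMM converge linearly
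to any limit with finite bending, provided the stepsize avoids a compact window
attached to that limit. The window is empty for several standard problem classes,
but it cannot be removed for SDP. For hyperbolicity cones, QFV follows from strict
complementarity. We have not determined the exact set of stepsizes that admit
sublinear runs, nor the behavior at degenerate limits with infinite bending.

\begin{thebibliography}{99}
\bibitem{BBL} H.~H. Bauschke, J.~M. Borwein and W. Li, Strong conical hull
intersection property, bounded linear regularity, Jameson's property (G), and error
bounds in convex optimization, \emph{Math. Program.} 86 (1999).
\bibitem{BKW} H.~H. Bauschke, M. Krishan Lal and X. Wang, Directional asymptotics of
Fej\'er monotone sequences, arXiv:2106.15037.
\bibitem{CP} A. Chambolle and T. Pock, A first-order primal-dual algorithm for
convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40
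(2011).
\bibitem{DLY} L. Ding, H. Lu and J. Yang, On the local linear convergence of
operator splitting methods for conic programming, arXiv:2608.16054.
\bibitem{DY} L. Ding and J. Yang, A triangular log-det PDHG for semidefinite
programming: complementarity selection and global linear convergence,
arXiv:2611.03638.
\bibitem{GM} D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear
variational problems via finite element approximation, \emph{Comput. Math. Appl.} 2
(1976).
\bibitem{HY} B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a
saddle-point problem: from contraction perspective, \emph{SIAM J. Imaging Sci.} 5
(2012).
\bibitem{HV} J.~W. Helton and V. Vinnikov, Linear matrix inequality representation
of sets, \emph{Comm. Pure Appl. Math.} 60 (2007).
\bibitem{J} X. Jiang, Local linear convergence of the primal-dual hybrid gradient
algorithm for semidefinite programming, arXiv:2607.08035, version of December 2026.
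\bibitem{K} S. Kang, Benign degeneracy for first-order methods in exact Boolean
Moment-SOS relaxations, arXiv:2610.20270.
\bibitem{KJY} S. Kang, X. Jiang and H. Yang, Local linear convergence of the
alternating direction method of multipliers for semidefinite programming under
strict complementarity, arXiv:2503.20142.
\bibitem{KY} S. Kang and H. Yang, Local second-order limit dynamics of the
alternating direction method of multipliers for semidefinite programming,
arXiv:2602.20103.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer,
1966.
\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo and M.~V. Ramana, The Lax conjecture is
true, \emph{Proc. Amer. Math. Soc.} 133 (2005).
\bibitem{LRS} B.~F. Louren\c{c}o, V. Roshchina and J. Saunderson, Hyperbolicity
cones are amenable, \emph{Math. Program.} 204 (2024); arXiv:2102.06359.
\bibitem{OAI} OpenAI, A nonspectrahedral hyperbolicity cone, preprint, September
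2026, \texttt{github.com/openai/math}.
\end{thebibliography}

\end{document}
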